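\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hx}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\supp}{supp}

\title{Global convergence and optimality of relaxed randomized Bregman-Kaczmarz methods for sparse polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

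\begin{document}
\maketitle

\begin{abstract}
The relaxed nonlinear Bregman-Kaczmarz method, with greedy or uniform sampling, is analyzed on underdetermined Gaussian polynomial systems with an $s$-sparse root in $\R^d$. Started at the origin, it is proved to converge linearly to that root, however strong the nonlinearity is. Order $\kappa s\log d$ equations suffice, where $\kappa$ is the ratio of the variance of the data to that of their linear part. The bound for greedy sampling has an extra term, which is harmless for the standard quadratic test problem. An unconditional lower bound shows that, in high dimension, no method using at most $d^{1/5}$ residual and Jacobian evaluations can do with a smaller order.
\end{abstract}

\section{Introduction}
Consider the sparse solution of a nonlinear system,
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2,\qquad\text{s.t. } F(x)=0,
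\end{equation}
where $\lambda>0$ and $F:\R^d\to\R^n$ is differentiable, with $n$ possibly much smaller than $d$.

For affine $F$, the sparse Kaczmarz method solves \eqref{problem} at a linear rate \cite{SL}. Gower, Lorenz and Winkler \cite{GLW} extended it to nonlinear equations, and Xiao and Yin \cite{XY} proposed to sample the equations in proportion to their squared residuals. Block variants are studied in \cite{XGY,BJXL,BLXL}. The first experiment of \cite{XY} recovers a sparse root of a Gaussian quadratic system without an informed starting point. The theory in \cite{GLW,XY} does not explain this, because it requires each equation to be nonnegative and star-convex, or to satisfy a tangential cone condition. It leaves open whether the iteration finds the sparse root, whether that root solves \eqref{problem}, and how many equations are needed.

In this paper, these questions are answered for the relaxed method on Gaussian polynomial systems of any fixed degree. The answer depends on a ratio $\kappa\ge1$, which equals one for linear systems and may be arbitrarily large. Theorem \ref{thm:main} proves linear convergence from the origin with order $\kappa s\log d$ equations, for suitably scaled $\lambda$ and up to a shape parameter of the root. For greedy sampling the bound has an additional term, of order $s^2\sqrt{\log d}+\log^3d$. Proposition \ref{prop:unique} shows that the root is the unique solution of \eqref{problem} already with order $s\log d$ equations. Theorem \ref{thm:lower} shows that the factor $\kappa$ is nevertheless unavoidable for methods that make few evaluations of $F$ and $F'$, even with unlimited computation between evaluations.

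The closest recovery results concern homogeneous quadratic equations. Order $s^2\log d$ Gaussian equations suffice for thresholded gradient and Gauss-Newton methods after a spectral initialization \cite{CNL,WHH}; see \cite{Cosse} for refinements and evidence of hardness. Wu and Rebeschini \cite{WR} use the Bregman distance to analyze mirror descent for sparse phase retrieval from a data-dependent start. The general theory of \cite{Blu} treats nearly linear maps. Lower bounds for first-order methods in other models appear in \cite{SER,CMW}. The main new tool here is a potential restricted to the coordinates that have been active so far. It keeps the iterates in a region where the mean step points towards the root.

Section \ref{sec:pre} introduces the model and some standard tools, and Section \ref{sec:method} recalls the method. Convergence is proved in Section \ref{sec:conv}. Section \ref{sec:number} studies the necessary number of equations, and Section \ref{sec:end} concludes.

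\section{Preliminaries}\label{sec:pre}
Throughout, $d\ge3$ and $p\ge2$. Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$. The norm $\|\cdot\|$ is Euclidean, $x_J$ is $x$ with the entries outside $J$ set to zero, and $\av(X_i)=\frac1n\sum_{i=1}^nX_i$.

\begin{definition}
Let $\gamma_1=1$, $\gamma_2,\dots,\gamma_p\in[0,1]$, and fix $\hx\in\R^d\setminus\{0\}$. The \emph{Gaussian polynomial system} with root $\hx$ is
\begin{equation}\label{model}
F_i(x)=f_i(x)-y_i,\qquad f_i(x)=\sum_{q=1}^p\gamma_q\ip{G_i^{(q)}}{x^{\otimes q}},\qquad y_i=f_i(\hx),
\end{equation}
for $i=1,\dots,n$, where all entries of the tensors $G_i^{(q)}$ are independent $\mathcal N(0,1)$.
\end{definition}

This is a planted version of the model in \cite{MS}. The test problem of \cite[Section 5.1]{XY} has $p=2$ and $\gamma_2=1/2$. With $\xi(t)=\sum_q\gamma_q^2t^q$, the covariance is $\E f_i(x)f_i(x')=\xi(\ip{x}{x'})$. Put
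\begin{gather*}
\Omega=\supp\hx,\quad s=|\Omega|,\quad R=\|\hx\|,\quad a=R/\sqrt s,\quad \mu=\min_{j\in\Omega}|\hx_j|,\\
\kappa=\xi(R^2)/R^2,\qquad \ell=\log d,\qquad b=s+\ell.
\end{gather*}
Small entries of $\hx$ are measured by the shape parameter
\[
\chi=1+\int_0^1\sqrt{\frac{s(t)}{s}}\,\frac{dt}{t},\qquad s(t)=\#\{j\in\Omega:|\hx_j|<ta\}.
\]
Always $\chi\le1+\log(a/\mu)$, so $\chi=1$ for entries of equal magnitude.

The conjugate of $\varphi$ is $\varphi^*(z)=\frac12\|S_\lambda(z)\|^2$, and its gradient is the soft shrinkage $S_\lambda$. The Bregman distance from $x=S_\lambda(z)$ to $\hx$ is
\[
D(z)=\varphi^*(z)-\ip{z}{\hx}+\varphi(\hx).
\]
The next lemma is a variant of the error bounds in \cite{LY,SL}.

\begin{lemma}\label{lem:breg}
Let $x=S_\lambda(z)$ and $e=x-\hx$. For $0<t\le1$,
\begin{equation}\label{errorbound}
\tfrac12\|e\|^2\le D(z)\le2\lambda\sqrt{s(t)}\,\|e\|+\frac{3\lambda}{ta}\|e\|^2\qquad\text{if }\lambda\ge a,
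\end{equation}
and $D(z)=\frac12\|e\|^2$ if $\|e\|<\mu$. If $J$ contains the supports of $x$ and $S_\lambda(z+\Delta)$, then
\begin{equation}\label{smooth}
D(z+\Delta)\le D(z)+\ip{e}{\Delta}+\tfrac12\|\Delta_J\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $D(z)=\frac12\|e\|^2+\sum_j(\lambda|\hx_j|-(z_j-x_j)\hx_j)$. The $j$th summand lies in $[0,2\lambda|\hx_j|]$ and vanishes outside $P=\{j\in\Omega:x_j\hx_j\le0\}$. Moreover $\|\hx_P\|\le\|e\|$, so $P$ is empty if $\|e\|<\mu$. Splitting $P$ at the magnitude $ta$ gives $\|\hx_P\|_1\le\sqrt{s(t)}\|e\|+\|e\|^2/(ta)$, hence \eqref{errorbound}. Finally, $S_\lambda$ is $1$-Lipschitz in each coordinate, and the coordinates outside $J$ contribute nothing to $\varphi^*$ at either point. This gives \eqref{smooth}.
\end{proof}

\begin{lemma}[{\cite[Theorem 3.1]{KC}}]\label{lem:weibull}
Let $r\in\{2,4,6\}$, and let $X_1,\dots,X_n$ be independent copies of a product of $r$ possibly dependent standard normal variables. With probability at least $1-2\exp(-u)$,
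\[
|\av(X_i)-\E X_1|\lesssim\sqrt{u/n}+u^{r/2}/n.
\]
\end{lemma}

\begin{lemma}[cf.\ \cite{Fre}]\label{lem:mart}
Let $X_k$ be martingale differences with $|X_k|\le\Gamma$, and let $\E_k$ be the expectation given the past. With probability at least $1-\exp(-u)$,
\[
\sum_{k<K}X_k\le\Gamma^{-1}\sum_{k<K}\E_kX_k^2+\Gamma u\qquad\text{for all }K.
\]
\end{lemma}
\begin{proof}
Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, the process $\exp\sum_{k<K}(X_k/\Gamma-\E_kX_k^2/\Gamma^2)$ is a positive supermartingale. Apply the maximal inequality.
\end{proof}

\section{The relaxed randomized nonlinear Bregman-Kaczmarz method}\label{sec:method}
Algorithm \ref{alg} contains both methods under study. For $\alpha=0$ it is the relaxed method of \cite{GLW} with uniform sampling. For $\alpha=2$ it is the relaxed greedy method \cite[Algorithm 2]{XY}.

\begin{algorithm}[ht]
\caption{Relaxed randomized nonlinear Bregman-Kaczmarz method}\label{alg}
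\begin{algorithmic}[1]
\Require $z_0\in\R^d$, $x_0=S_\lambda(z_0)$, $\sigma>0$ and $\alpha\in\{0,2\}$.
\For{$k=0,1,\dots$}
\State if $F(x_k)=0$, keep $x_k$ for all later indices
\State draw $i_k=i$ with probability proportional to $|F_i(x_k)|^\alpha$
\State $z_{k+1}=z_k-\sigma F_{i_k}(x_k)\nabla F_{i_k}(x_k)/\|\nabla F_{i_k}(x_k)\|^2$
\State $x_{k+1}=S_\lambda(z_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

The linear rate of \cite[Theorem 4.1]{XY} is derived from smoothness of $\varphi$, full column rank of $F'$, and a tangential cone condition for each $F_i$. The first property fails for \eqref{problem}, and the second fails when $n<d$. The third forces $\ip{\nabla F_i(x)}{x'-x}=0$ whenever $F_i(x)=F_i(x')$, which excludes curved level sets. The analysis below uses none of them.

\section{Convergence analysis}\label{sec:conv}
Three lemmas are established first. They describe the mean system, its sampling error, and a single step. The convergence theorem holds under the following conditions, where $C_0$ is a sufficiently large constant depending only on $p$.

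\begin{assumption}\label{ass}
Let $\lambda=\Lambda a$ with $\Lambda\ge1$, let $\|z_0\|_\infty\le\lambda/2$ and $n\le d$, and suppose that
\begin{align}
n&\ge C_0\Lambda^2(\kappa+\chi^2)\,s\ell,\label{ass:n}\\
n&\ge C_0\Lambda\chi\,(s^2\sqrt\ell+\ell^3)\qquad\text{if }\alpha=2,\label{ass:greedy}\\
\sigma&\le\frac{d}{C_0\Lambda^2(s+R^2)(s+\kappa\ell)\ell}.\label{ass:step}
\end{align}
\end{assumption}

Set $\eps_0=C_0^{-1/2}$, $\eps=\eps_0/\Lambda$, $h=(1+\alpha)\sigma/d$ and $V=s+\kappa\ell$. Implied constants do not depend on $\eps_0$, which is chosen last. Note that
\begin{equation}\label{hbound}
hV\ell(s+R^2)\le3\eps^2,\qquad b\le V,\qquad b\le2s\ell.
\end{equation}
For a point $x$, write $e=x-\hx$ and
\[
N=\|x\|^2,\quad m=\ip{x}{\hx},\quad \nu=\xi'(N),\quad \rho=\xi'(m)/\nu,\quad L=\xi(N)-2\xi(m)+\xi(R^2).
\]
Differentiating the covariance and using Wick's formula gives, for fixed $x$,
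\begin{equation}\label{wick}
\E F_i(x)^2=L,\qquad \E\,F_i(x)^{\alpha+1}\nabla F_i(x)=(1+\alpha)L^{\alpha/2}\nu\,(x-\rho\hx).
\end{equation}
The iterates will be shown to stay in the ball
\[
\cK=\{x:\|x-\hx\|^2\le R^2+\eta\},\qquad\eta=\tfrac14\min\{1,R^2\}.
\]
On $\cK$ we have $\|e\|\le2R$ and $\|x\|\le3R$.

\begin{lemma}\label{lem:mean}
Let $x\in\cK$. Then $1\lesssim\rho\lesssim\kappa$ and $L\asymp\kappa\|e\|^2$. If $\|e\|\le R/2$, then $\nu\gtrsim\kappa$. For every $J\supset\supp x$,
\begin{equation}\label{monotone}
\ip{x-\rho\hx}{e_J}\ge\tfrac12\rho\|e_J\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Membership in $\cK$ means $N\le2m+\eta$. If $m\ge0$, then $1\le\nu\le\xi'(2m+\frac14)\lesssim\xi'(m)\lesssim\kappa$. If $m<0$, then $N\le\frac14$ and $|m|\le\frac18$, so $\nu\in[1,2]$ and $\xi'(m)\in[\frac12,\frac32]$. This bounds $\rho$. If $\|e\|\le R/2$, then $\nu\ge\xi'(R^2/4)\gtrsim\kappa$.

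The left side of \eqref{monotone} equals $\rho\|e_J\|^2+(1-\rho)(N-m)$. For $m\ge0$ the last term is nonnegative, since $\xi'$ is nondecreasing on $[0,\infty)$. For $m<0$ use $0\le N-m\le\|e_J\|^2$ and $1-\rho\ge-\rho/2$.

Finally, $L=\sum_q\gamma_q^2\|x^{\otimes q}-\hx^{\otimes q}\|^2$. The upper bound on $L$ follows from
\begin{equation}\label{telescope}
x^{\otimes q}-\hx^{\otimes q}=\sum_{l=0}^{q-1}x^{\otimes l}\otimes e\otimes\hx^{\otimes(q-1-l)}.
\end{equation}
Put $T=(N+R^2)/2\ge|m|$, so that $\|e\|^2=2(T-m)$. For any $x\in\R^d$,
\begin{equation}\label{tensorlower}
\|x^{\otimes q}-\hx^{\otimes q}\|^2\ge2(T^q-m^q)\ge\tfrac12\|e\|^2T^{q-1}\quad\text{if $q$ is odd or $m\ge-T/4$}.
\end{equation}
On $\cK$ we have $m\ge-R^2/8\ge-T/4$, and $T\ge R^2/2$ gives the lower bound.
\end{proof}

For nonempty $J\subset\{1,\dots,d\}$, put
\[
u_J=\min\{|J|\ell,\ b+|J\setminus\Omega|\ell\}.
\]
A \emph{$J$-form} is a family $g_i=\ip{G_i^{(q)}}{v_1\otimes\dots\otimes v_q}$, $i\le n$, where $v_1,\dots,v_q$ are unit vectors in the span of $\hx$ and the coordinate vectors indexed by $J$. Write $\bar y_i=y_i/(\sqrt\kappa R)$, which is standard normal.

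\begin{lemma}\label{lem:conc}
Let $n\le d$. With probability at least $1-d^{-2}$, the following hold for all nonempty $J$ and all $J$-forms, with $u=u_J$.
\begin{enumerate}
\item[(a)] $\max_i|g_i|\lesssim\sqrt u$ and $\max_i|\bar y_i|\lesssim\sqrt\ell$.
\item[(b)] $|\av(g_i^1\cdots g_i^r)-\E g_1^1\cdots g_1^r|\lesssim\sqrt{u/n}+u^{r/2}/n$ for $r\in\{2,4\}$.
\item[(c)] If $n\ge\ell^3$, then $|\av(\bar y_i^3g_i)-\E\bar y_1^3g_1|\lesssim\sqrt{u/n}$.
\item[(d)] If $\supp x\subset J$ and $u\le d/2$, then $\|\nabla F_i(x)\|^2=d\nu\,(1+O(\sqrt{u/d}))$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $u_J\ge\max\{\ell,|J|\}$ and
\[
\sum_J\exp(-3u_J)\le\sum_{k\ge1}d^{-2k}+2^s\exp(-3b)\sum_{k\ge0}d^{-2k}\le1.
\]
By Gaussian tails and Lemma \ref{lem:weibull}, outside an event of probability $d^{-3}$ we have $\max|\bar y_i|\lesssim\sqrt\ell$ and, if $n\ge\ell^3$, also $\av(\bar y_i^6)\lesssim1$ and $|\av(\bar y_i^4)-3|\lesssim\sqrt{\ell/n}$.

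Fix $J$ and the vectors defining the forms. Apart from the event just excluded, each of (a)--(c) fails with probability at most $\exp(-C'u)$, for any prescribed $C'$ and suitable implied constants. For (a) this is the Gaussian tail bound, and for (b) it is Lemma \ref{lem:weibull}. For (c), write $g_i=\beta\bar y_i+g_i'$ with $|\beta|\le1$ and $g'$ independent of $y$. Given $y$, the average $\av(\bar y_i^3g_i')$ is centered normal with variance $O(1/n)$.

The expressions being bounded are multilinear in at most $4p$ vectors from a space of dimension at most $2u$. Their suprema over unit vectors are at most twice their maxima over $1/(8p)$-nets, and these nets give $\exp(O(u))$ tuples. A union bound over tuples, degrees and $J$ proves (a)--(c).

For $j\notin J$, the derivative $\partial_jF_i(x)$ is a combination of $O(1)$ uncorrelated standard normal forms. Each has the $j$th coordinate vector as one factor and its other factors supported in $J$. The squared coefficients sum to $\nu$. Such forms are independent for different $j$. The proof of (b) with $r=2$, averaging now over $j\notin J$ and taking a union bound also over $i$, yields
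\[
\sum_{j\notin J}(\partial_jF_i(x))^2=(d-|J|)\nu\,(1+O(\sqrt{u/d})).
\]
The coordinates in $J$ contribute $O(\nu u)$ by (a). This proves (d).
\end{proof}

Call $J$ \emph{admissible} if $|J\setminus\Omega|\le3b/\ell$, so that $u_J\le4b$. Let $\Delta$ be the increment of $z$ in Algorithm \ref{alg} at the point $x$, and let $\E_x$ denote expectation over the sampled index alone. Define the drift error $w$ by
\[
\E_x\Delta=h(\rho\hx-x+w).
\]

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} and the conclusions of Lemma \ref{lem:conc} hold. Let $x\in\cK\setminus\{\hx\}$ and let $J\supset\supp x$ be admissible. Then $F(x)\ne0$, the step is well defined, and
\begin{align}
\|w_J\|&\lesssim\eps\sqrt{\frac{b}{s\ell}}\Big(\frac{\|e\|}{\chi}+R\,\mathbf 1_{\|e\|>R/2}\Big)\lesssim\eps\|e\|,\label{w1}\\
\|w_J\|&\lesssim\eps\big(a\sqrt{|J|}+\|x\|\big),\label{w2}\\
\|\Delta_J\|^2&\lesssim h^2V\min\{|J|\ell,b\}\|e\|^2\lesssim h\eps^2\min\{a^2|J|,\|e\|^2\},\label{inc}\\
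\E_x\ip{\Delta}{v}^2&\lesssim h^2V\|e\|^2\|v\|^2\qquad\text{if }\supp v\subset J.\label{var}
\end{align}
Inequality \eqref{inc} holds for every sampled index.
\end{lemma}
\begin{proof}
We may assume $J\ne\emptyset$. Let $v$ be a unit vector supported in $J$, and put $g_i=\ip{\nabla F_i(x)}{v}$ and $u=u_J$. By \eqref{telescope} and Lemma \ref{lem:mean}, the families $F_i=F_i(x)$, $f_i=f_i(x)$, $y_i$ and $g_i$ are combinations of $O(1)$ many $J$-forms. Their coefficients are $O(\sqrt L)$, $O(\sqrt{\xi(N)})$, $O(\sqrt\kappa R)$ and $O(\sqrt\nu)$, respectively. We have $u/n\lesssim\eps^2$, and $u^2\lesssim n$ if $\alpha=2$. Hence Lemma \ref{lem:conc}(b) gives
\[
\av(F_i^2)=L(1+O(\sqrt{u/n})),\quad\av(F_i^{\alpha+2})\lesssim L^{1+\alpha/2},\quad\av(g_i^{\alpha+2})\lesssim\nu^{1+\alpha/2}.
\]
In particular $F(x)\neq0$, and no gradient vanishes by (d). These estimates, (d), H\"older's inequality and \eqref{wick} yield
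\[
|\ip{w}{v}|\lesssim\sqrt{\frac{Lu}{\nu n}}+\frac{|\Xi|}{\nu L^{\alpha/2}},\qquad\Xi=\av(F_i^{\alpha+1}g_i)-\E F_1^{\alpha+1}g_1.
\]

Suppose first that $\|e\|\le R/2$. Then $L/\nu\lesssim\|e\|^2$, and (b) gives
\[
\|w_J\|\lesssim\|e\|\big(\sqrt{b/n}+\mathbf 1_{\alpha=2}\,b^2/n\big).
\]
Now \eqref{w1} follows from \eqref{ass:n} and \eqref{ass:greedy}, and \eqref{w2} follows because $\|e\|\le\|x\|$.

Suppose next that $\|e\|>R/2$. Then $L\asymp\kappa R^2$, $\xi(N)\lesssim L$ and $\xi(N)\le N\nu$. For $\alpha=0$, (b) gives $|\Xi|\lesssim\sqrt{L\nu u/n}$. For $\alpha=2$, apply (c) and (b) to the two parts of $F_i^3=-y_i^3+f_i(F_i^2-F_iy_i+y_i^2)$ to get
\[
|\Xi|\lesssim L^{3/2}\sqrt{\nu u/n}+L\sqrt{\xi(N)\nu}\;u^2/n.
\]
In both cases,
\[
\|w_J\|\lesssim R\sqrt{\kappa u/n}+\mathbf 1_{\alpha=2}\|x\|b^2/n\lesssim\eps a\sqrt{u/\ell}+\eps\|x\|/\sqrt\ell.
\]
Using $u\le4b$ gives \eqref{w1}, and using $u\le|J|\ell$ gives \eqref{w2}.

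By (a), $F_i^2\lesssim Lb$ in the first case and $F_i^2\lesssim\kappa R^2\ell+\xi(N)b$ in the second. Thus always $F_i^2\lesssim\nu V\|e\|^2$. Also $\|(\nabla F_i)_J\|^2\lesssim\nu u$ and $\|\nabla F_i\|^2\asymp d\nu$. With \eqref{hbound} this proves \eqref{inc}. Finally, \eqref{var} follows from $\av(F_i^\alpha g_i^2)\lesssim\nu\av(F_i^\alpha)$.
\end{proof}

The bound \eqref{w2} is the essential one near the origin: the drift error is small as long as few coordinates are involved. The main result can now be stated.

\begin{theorem}\label{thm:main}
Let $F$ be the system \eqref{model} and let Assumption \ref{ass} hold. With probability at least $1-1/d$, the iterates of Algorithm \ref{alg} have the following properties.
\begin{enumerate}
\item[(i)] At most $1+s/\log d$ coordinates outside $\supp\hx$ are ever nonzero.
\item[(ii)] For all $k\ge0$,
\[
\|x_k-\hx\|^2\le18\Lambda R^2\exp\Big(-\frac{c\,\sigma\mu}{d\lambda}\,k\Big).
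\]
\item[(iii)] For all $k\ge k_*:=\lceil\frac{Cd\lambda}{\sigma\mu}\log\frac{2\Lambda R^2}{\mu^2}\rceil$,
\[
\|x_k-\hx\|^2\le\mu^2\exp\Big(-\frac{c\,\sigma}{d}(k-k_*)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a system satisfying Lemma \ref{lem:conc}. A subscript $k$ denotes a quantity at step $k$. Define
\[
A_k=\bigcup_{l\le k}\supp x_l,\quad v_k=(e_k)_{A_k},\quad\zeta_k=\Delta_k-\E_k\Delta_k,\quad\Theta_K=h\sum_{k<K}\rho_k.
\]
Call $k$ \emph{regular} if $x_k\in\cK$ and $|A_k\setminus\Omega|\le b/\ell$. The index $0$ is regular, since $x_0=0$. Let $\tau\le\infty$ be the first index that is not regular or has $x_k=\hx$. Lemmas \ref{lem:mean} and \ref{lem:step} apply for $k<\tau$, and $h\rho_k\lesssim h\kappa\lesssim\eps^2$, so $h\rho_k\le1/8$.

Lemma \ref{lem:mart} will be applied with $u=4\ell$ to $2d+2$ martingales stopped at $\tau$. The total failure probability is at most $d^{-2}+(2d+2)d^{-4}\le1/d$. We shall show that a finite $\tau$ is regular.

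\medskip\noindent\emph{Step 1: Descent before time $\tau$.}
Let $r_k=\|e_k\|^2/D_k\le2$ and $X_k=\ip{e_k}{\zeta_k}/D_k$. By \eqref{inc} and \eqref{var} with $J=A_k\cup\Omega$, we have $|X_k|\lesssim hV$ and $\E_kX_k^2\lesssim h^2Vr_k$. Lemma \ref{lem:mart} with $\Gamma=ChV$ gives
\[
\sum_{k<K}X_k\le U_K+1,\qquad U_K:=\frac h8\sum_{k<K}\rho_kr_k.
\]
For $k+1<\tau$, inequalities \eqref{smooth}, \eqref{monotone}, \eqref{w1} and \eqref{inc} give $D_{k+1}\le D_k(1-h\rho_kr_k/4+X_k)$. Since $D_0\le R^2/2+2\lambda\|\hx\|_1\le3\Lambda R^2$,
\begin{equation}\label{decay}
D_k\le9\Lambda R^2\exp(-U_k),\qquad k<\tau.
\end{equation}
The increments of $U_k$ are at most one, so for a constant $C_1$,
\begin{equation}\label{sum2}
h\sum_{k<\tau}\rho_k\|e_k\|^2=8\sum_{k<\tau}(U_{k+1}-U_k)D_k\le C_1\Lambda R^2.
\end{equation}
By \eqref{errorbound}, for each $t\in(0,1]$ either $D_k/\|e_k\|\le4\lambda\sqrt{s(t)}$ or $D_k^2/\|e_k\|^2\le6\lambda D_k/(ta)$. Choosing $t=\exp(-U_k/2)$ and using \eqref{decay} gives
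\[
D_k/\|e_k\|\le8\lambda\big(\sqrt{s(t)}+\sqrt{st}\big).
\]
The right side is nonincreasing in $U_k$, and $h\|e_k\|\lesssim(U_{k+1}-U_k)D_k/\|e_k\|$. Comparing the sum with an integral yields
\begin{equation}\label{sum1}
h\sum_{k<\tau}\|e_k\|\lesssim\lambda\sqrt s\,\chi.
\end{equation}

\medskip\noindent\emph{Step 2: Individual coordinates.}
Apply Lemma \ref{lem:step} with $J=A_k\cup\{j\}$. It gives
\[
|\Delta_{k,j}|+|\zeta_{k,j}|\lesssim hVR\lesssim\eps^2a/\ell,\qquad\E_k\zeta_{k,j}^2\lesssim h^2V\|e_k\|^2.
\]
In particular $|\Delta_{k,j}|\le\lambda$. Put $M_K=\sum_{k<K}\zeta_k$. Lemma \ref{lem:mart} for $\pm\zeta_{k,j}$ with $\Gamma=\eps_0a/\ell$, together with \eqref{sum2} and \eqref{hbound}, shows that for $K\le\tau$,
\begin{equation}\label{path}
z_K=z_0+\Theta_K\hx-h\sum_{k<K}x_k+h\sum_{k<K}w_k+M_K,\qquad\|M_K\|_\infty\lesssim\eps_0a.
\end{equation}
Let $t_j$ be the first time at which coordinate $j$ is nonzero, and let $\varsigma_j$ be its sign then. If $t_j\le\tau$ is finite, \eqref{path} implies
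\begin{equation}\label{entry}
\varsigma_j\Theta_{t_j}\hx_j+h\sum_{k<t_j}|w_{k,j}|\ge\lambda/4.
\end{equation}
In Steps 3--5 we assume that $\tau<\infty$.

\medskip\noindent\emph{Step 3: Few wrong coordinates enter.}
Suppose that $|A_\tau\setminus\Omega|>b/\ell$. Choose $J_0\subset A_\tau\setminus\Omega$ with $b/\ell<|J_0|\le2b/\ell$. Each $A_k\cup J_0$ with $k<\tau$ is admissible. By \eqref{entry}, Minkowski's inequality, \eqref{w1}, \eqref{sum1} and \eqref{sum2},
\[
\frac\lambda4\sqrt{\frac b\ell}\le h\sum_{k<\tau}\|(w_k)_{J_0}\|\lesssim\eps\sqrt{\frac{b}{s\ell}}\,(\lambda\sqrt s+\Lambda R)=2\eps\lambda\sqrt{\frac b\ell}.
\]
This is impossible for small $\eps_0$. Hence $|A_\tau\setminus\Omega|\le b/\ell$, and $|A_\tau|\le3s$.

\medskip\noindent\emph{Step 4: A restricted potential.}
Define
\[
\Psi_k=\sum_{j\in A_k}\big(\tfrac12x_{k,j}^2-z_{k,j}\hx_j+\lambda|\hx_j|\big).
\]
Then $\Psi_0=0$, and $\|z_k-x_k\|_\infty\le\lambda$ gives
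\begin{equation}\label{Psi}
\|e_k\|^2\le R^2+2\Psi_k.
\end{equation}
In step $k$, a summand with $j\in A_k$ increases by at most $v_{k,j}\Delta_{k,j}+\Delta_{k,j}^2/2$. A new summand is at most $\Delta_{k,j}^2/2$ if $\varsigma_j\hx_j\ge0$, and at most $\Delta_{k,j}^2/2+3\lambda|\hx_j|$ otherwise.

Put $C_2=4C_1+2$ and $\delta=1/(128C_2)$. For a horizon $K\le\tau$, define
\begin{gather*}
W_j=h\sum_{k<K}|w_{k,j}|,\qquad Z_j=h\sum_{k<K}w_{k,j}^2,\qquad B=\{j\in A_K:W_j\ge\delta a\},\\
I_K=h\sum_{k<K}\rho_k\|v_k\|^2,\qquad\cE_K=\sum_{k<K}\big(h\|(w_k)_{A_k\cup B}\|^2+\|(\Delta_k)_{A_{k+1}}\|^2\big).
\end{gather*}
Note that $\sum_{j\in B}Z_j\le\cE_K$. In this step take $K=\tau$. If $j\in A_\tau$ and $\varsigma_j\hx_j<0$, then $j\in B$ by \eqref{entry}, and the Cauchy--Schwarz inequality gives
\[
\lambda\Theta_{t_j}|\hx_j|\le(\lambda/4+\Theta_{t_j}|\hx_j|)^2\le\Big(h\sum_{k<t_j}|w_{k,j}|\Big)^2\lesssim\Theta_{t_j}Z_j.
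\]
So the terms $3\lambda|\hx_j|$ add up to $O(\cE_\tau)$.

Next, $|\ip{v_k}{\zeta_k}|\lesssim hVR^2$ and $\E_k\ip{v_k}{\zeta_k}^2\lesssim h^2VR^2\|v_k\|^2$. Also $hVR^2\ell\lesssim\eps^2\eta$ by \eqref{hbound}. Lemma \ref{lem:mart} with $\Gamma=ChVR^2$ therefore gives
\[
\sum_{k<\tau}\ip{v_k}{\zeta_k}\le I_\tau/8+C\eps^2\eta.
\]
Finally, \eqref{monotone} and Young's inequality give $\E_k\ip{v_k}{\Delta_k}\le-\frac38h\rho_k\|v_k\|^2+Ch\|(w_k)_{A_k}\|^2$. Summing these bounds,
\begin{equation}\label{Psibound}
\Psi_\tau\le-I_\tau/4+C\cE_\tau+C\eps^2\eta.
\end{equation}

\medskip\noindent\emph{Step 5: The descent dominates the errors.}
We claim that
\begin{equation}\label{claim}
\cE_\tau\lesssim\eps^2(\Lambda I_\tau+\eta).
\end{equation}
First take any $K\le\tau$ with $\Theta_K\le C_2\Lambda$. Then $hK\lesssim\Lambda$ and $W_j^2\lesssim\Lambda Z_j$. For $j\in A_K$ put
\[
Y_j=(a^2+\hx_j^2)(\Theta_K-\Theta_{t_j}),\qquad I^{(j)}=h\sum_{t_j\le k<K}\rho_k(x_{k,j}-\hx_j)^2,
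\]
and let
\[
Y=\sum_{j\in A_K}Y_j=h\sum_{k<K}\rho_k\big(a^2|A_k|+\|\hx_{A_k}\|^2\big).
\]
If $W_j\ge\delta\max\{a,|\hx_j|\}$, then $j\in B$ and $Y_j\lesssim\Lambda W_j^2\lesssim\Lambda^2Z_j$.

Otherwise $|\hx_j|\ge a/(8C_2)$. Indeed, if $|\hx_j|<a$, then $W_j\le\lambda/8$ and \eqref{entry} gives this bound. Consequently $W_j\le|\hx_j|/16$, and $2\max_k|M_{k,j}|\le|\hx_j|/16$ for small $\eps_0$. Say $\hx_j>0$, the other sign being symmetric. Consider $t_j\le k<K$ with $\Theta_k-\Theta_{t_j}\le1/4$. If $x_{k,j}>0$, let $l<k$ be the last index with $z_{l,j}\le\lambda$. Then $l\ge t_j-1$, and $x_{l,j}=0$ because $|\Delta_{l,j}|\le\lambda$. The coordinate is nonnegative from time $l$ to time $k$, so \eqref{path} gives
\[
x_{k,j}\le z_{k,j}-z_{l,j}\le(\Theta_k-\Theta_l)\hx_j+\hx_j/8\le\hx_j/2.
\]
Thus $|x_{k,j}-\hx_j|\ge\hx_j/2$ for all such $k$. It follows that $I^{(j)}\ge\frac14\hx_j^2\min\{\frac14,\Theta_K-\Theta_{t_j}\}$, and hence $Y_j\lesssim\Lambda I^{(j)}$. Summing over both kinds of coordinates,
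\begin{equation}\label{Ybound}
Y\lesssim\Lambda I_K+\Lambda^2\cE_K.
\end{equation}

In the other direction, use \eqref{w2}, \eqref{inc} and $\|x_k\|\le\|v_k\|+\|\hx_{A_k}\|$ to obtain
\[
\cE_K\lesssim\eps^2\big(Y+I_K+\Lambda a^2|B|+ha^2|A_K|\big).
\]
Here $a^2|B|\lesssim\sum_{j\in B}W_j^2\lesssim\Lambda\cE_K$ and $ha^2|A_K|\le3hR^2\lesssim\eta$. Insert \eqref{Ybound}. Since $\eps^2\Lambda^2=\eps_0^2$ is small, the multiples of $\cE_K$ on the right can be absorbed, leaving
\begin{equation}\label{absorbed}
\cE_K\lesssim\eps^2(\Lambda I_K+\eta),\qquad Y\lesssim\Lambda I_K+\eps_0^2\eta.
\end{equation}
If $\Theta_\tau\le C_2\Lambda$, the choice $K=\tau$ proves \eqref{claim}.

Otherwise let $K$ be the last index with $\Theta_K\le C_2\Lambda$, so that $\Theta_K\ge(4C_1+1)\Lambda$. By \eqref{sum2}, the indices with $\|e_k\|>R/2$ contribute at most $4C_1\Lambda$ to $\Theta_K$. At the remaining indices, $\|\hx_{A_k}\|^2\ge R^2-\|e_k\|^2\ge\frac34R^2$. Thus $Y\ge\frac34\Lambda R^2$, and \eqref{absorbed} gives $I_\tau\ge I_K\gtrsim R^2$. Now \eqref{w1}, \eqref{inc} and \eqref{sum2} yield $\cE_\tau\lesssim\eps^2\Lambda R^2\lesssim\eps^2\Lambda I_\tau$. This proves \eqref{claim}.

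\medskip\noindent\emph{Step 6: Conclusion.}
For finite $\tau$, \eqref{Psibound} and \eqref{claim} give $2\Psi_\tau\le\eta$. By \eqref{Psi} and Step 3, $\tau$ is regular. Therefore $\tau=\infty$ or $x_\tau=\hx$, which proves (i). Taking $t=\mu/a$ in \eqref{errorbound} gives $r_k\ge\mu/(3\lambda)$, so \eqref{decay} proves (ii). For $k_*\le k<\tau$ we have $\|e_k\|^2\le18\Lambda R^2\exp(-U_k)<\mu^2$. Then $r_k=2$ by Lemma \ref{lem:breg}, so $U_k-U_{k_*}\gtrsim h(k-k_*)$, and (iii) follows.
\end{proof}

\begin{remark}\label{rem:count}
Let the nonzero entries of $\hx$ have equal magnitude, let $\lambda=a$, and take equality in \eqref{ass:step}. Then the relative error is at most $\epsilon\in(0,1)$ after
\[
O\big((s+R^2)(s+\kappa\log d)\log d\,\log(2s/\epsilon)\big)
\]
iterations. The dimension enters this count only through logarithms.
\end{remark}

\section{The number of equations}\label{sec:number}
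This section compares \eqref{ass:n} with the number of equations needed to make $\hx$ the solution of \eqref{problem}, and with the number needed to find it.

\subsection{Uniqueness of the minimizer}
The following argument adapts the usual descent cone proof for linear systems; compare \cite{LY}.

\begin{prop}\label{prop:unique}
Let $\lambda\ge a$ and $Cs\log d\le n\le d$. With probability at least $1-d^{-2}$, $\hx$ is the unique solution of \eqref{problem}.
\end{prop}
\begin{proof}
Let $\varphi(x)\le\varphi(\hx)=\varphi(-\hx)$. For $x'\in\{\hx,-\hx\}$ and $e'=x-x'$, this implies $\lambda\|e'_{\Omega^c}\|_1\le\lambda\|e'_\Omega\|_1+R\|e'\|$, so $\|e'\|_1\le3\sqrt s\|e'\|$. Cut $e'$ into blocks of $s$ entries in order of decreasing magnitude. This writes $e'$ as a sum of $s$-sparse vectors whose norms add up to at most $4\|e'\|$. Hence $x$ has such a decomposition with total norm $O(\sqrt T)$, where $T=(N+R^2)/2$.

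For each $q$, take $x'=-\hx$ if $q$ is even and $m<0$, and $x'=\hx$ otherwise. Apply \eqref{telescope} and \eqref{tensorlower} with $x'$ in place of $\hx$. They express $x^{\otimes q}-\hx^{\otimes q}$ as a combination of tensor products of $s$-sparse unit vectors, with absolute coefficients adding up to $O(\|x^{\otimes q}-\hx^{\otimes q}\|)$. So $F_i(x)$ is a combination of the corresponding forms, with absolute coefficients adding up to $O(\sqrt L)$. Any two of these forms are $J$-forms for a common $J$ with $|J|\le2ps$. Lemma \ref{lem:conc}(b) now gives
\[
\av(F_i(x)^2)\ge L\big(1-O(\sqrt{s\ell/n})\big)\ge\tfrac12\|x-\hx\|^2.
\]
Thus $F(x)=0$ forces $x=\hx$.
\end{proof}

\subsection{A lower bound for first-order methods}
A \emph{first-order method with $Q$ evaluations} adaptively chooses points $x^1,\dots,x^Q$, receives the exact values $F(x^t)$ and $F'(x^t)$, and outputs a point $x^{Q+1}$. It may be randomized, may know $\xi$, $s$ and $a$, and may use unlimited computation. The class contains $Q$ steps of the methods in \cite{GLW,XY}, with exact or relaxed stepsizes and any residual-based sampling rule.

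Let $d_0=\lfloor d/s\rfloor$ and fix $s$ disjoint blocks of $d_0$ coordinates. Draw $\hx$ by placing one entry $a$ uniformly and independently in each block.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $0<\theta<1$ and $n\le2\theta(\kappa-1)s\log d_0$. Every first-order method with $Q\ge1$ evaluations satisfies
\[
\PP\big(\|x^{Q+1}-\hx\|\le R/2\big)\le Cn\Big(Q\,d_0^{-(1-\sqrt\theta)^2}\Big)^{1/4}.
\]
\end{theorem}
\begin{proof}
Let $H$ be the matrix with rows $G_i^{(1)}$. Put
\[
G_i=(G_i^{(q)})_{q\ge2},\quad\Phi(x)=(\gamma_qx^{\otimes q})_{q\ge2},\quad\omega^2=(\kappa-1)R^2,\quad\psi=\Phi(\hx)/\omega.
\]
Then $\|\psi\|=1$ and $y=H\hx+\omega g$, where $g_i=\ip{G_i}{\psi}$. Reveal $H$ and $y$ to the method. An evaluation then amounts to the measurements $(\ip{G_i}{\phi})_{i\le n}$ for $\phi=\Phi(x^t)$ and $\phi=\partial_j\Phi(x^t)$, $j\le d$.

Let $\PP_0$ be the experiment in which $g$ is instead a standard normal vector independent of everything else. Let $\Pi$ be the orthogonal projector onto the span of $x^1,\dots,x^{Q+1}$, and set $\beta=\|\Pi\hx\|^2/R^2$. Success implies $\beta\ge3/4$.

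\medskip\noindent\emph{Step 1: The overlap is small under $\PP_0$.}
Let $P_*$ be the best probability of guessing the position in one block from $(H,y)$. It is bounded by Arimoto's argument \cite{Ari}. Revealing the other blocks leaves the observation $\sqrt\varrho\,H_{\cdot j}+g$, where $\varrho=1/((\kappa-1)s)$ and $j$ is uniform among $d_0$ columns. Write $\pi(\cdot\mid H_{\cdot j})$ for its density. For $r>1$, bounding a maximum by an $\ell_r$ norm and using Jensen's inequality gives
\begin{align*}
P_*&\le\frac1{d_0}\E\int\max_j\pi(v\mid H_{\cdot j})\,dv\le\frac1{d_0}\int\big(d_0\,\E\,\pi(v\mid H_{\cdot1})^r\big)^{1/r}dv\\
&=\big(d_0^{-1}(1+r\varrho)^{n/2}\big)^{1-1/r}.
\end{align*}
Since $n\varrho/2\le\theta\log d_0$, the choice $r=\theta^{-1/2}$ yields $P_*\le d_0^{-(1-\sqrt\theta)^2}$.

Let $\Sigma=R^{-2}\E[\hx\hx^T\mid H,y]$, and let $\hx'$ be an independent draw from the conditional law of $\hx$. The ratio $\ip{\hx}{\hx'}/R^2$ is the fraction of blocks that $\hx'$ guesses correctly. Hence $\E\|\Sigma\|_F^2=\E\ip{\hx}{\hx'}^2/R^4\le P_*$. Under $\PP_0$, the projector $\Pi$ is conditionally independent of $\hx$ given $(H,y)$, so
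\begin{equation}\label{overlap}
\E_0\beta=\E_0\ip{\Pi}{\Sigma}\le\sqrt{(Q+1)P_*}.
\end{equation}

\medskip\noindent\emph{Step 2: Small overlap hides $\psi$.}
Let $\vartheta$ be the squared norm of the projection of $\psi$ onto the span of all measurement vectors $\phi$. Put $x'=\hx-\Pi\hx$. As $q\ge2$, every tensor product occurring in a measurement vector has a factor $x^t$, so $\Phi(x')$ is orthogonal to all of them. Moreover,
\[
\ip{\Phi(\hx)}{\Phi(x')}=\|\Phi(x')\|^2\ge(1-\beta)^p\omega^2.
\]
Thus $1-\vartheta\ge(1-\beta)^p$, and $\vartheta\le p\beta$.

\medskip\noindent\emph{Step 3: Change of measure.}
Condition on $(\hx,H,g)$ and the random choices of the method, whose joint law is the same in both experiments. As in matrix-vector query arguments \cite{SER}, orthonormalize the measurement vectors in the order of their use. This gives vectors $\phi_1,\phi_2,\dots$, each determined by the earlier answers. Under $\PP_0$ the answers $o_t=(\ip{G_i}{\phi_t})_{i\le n}$ are standard normal given the past. Under $\PP$ the $G_i$ are also conditioned on $\ip{G_i}{\psi}=g_i$. Put
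\[
\vartheta_t=\sum_{l\le t}\ip{\phi_l}{\psi}^2,\qquad\hat g_t=\sum_{l\le t}\ip{\phi_l}{\psi}o_l,
\]
and let $\pi_t$ be the density of $\mathcal N(\hat g_t,(1-\vartheta_t)I_n)$. By Bayes' formula for Gaussian vectors, the conditional likelihood ratio of $o_t$ is $\pi_t(g)/\pi_{t-1}(g)$ as long as $\vartheta_t<1$. These ratios telescope. Let $\hat g$ be the final value of $\hat g_t$. On the event $\mathcal A=\{\beta\le1/(2p)\}$ we have $\vartheta\le1/2$, and the full likelihood ratio $\mathcal L$ satisfies
\[
-\log\mathcal L=\frac n2\log(1-\vartheta)+\frac{\|g-\hat g\|^2}{2(1-\vartheta)}-\frac{\|g\|^2}2\le\vartheta\|g\|^2+2\|g\|\|\hat g\|+\|\hat g\|^2.
\]
Using $\min\{1,t\}\le\sqrt t$, we obtain $(1-\mathcal L)_+\le\sqrt\vartheta\|g\|+2\|g\|\|\hat g\|+\|\hat g\|$ on $\mathcal A$. Orthogonality of martingale increments gives $\E_0\|\hat g\|^2=n\E_0\vartheta$, and $\E_0\|g\|^2=n$. Therefore
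\[
\PP(\mathcal A^c)\le\PP_0(\mathcal A^c)+\E_0[(1-\mathcal L)_+;\mathcal A]\le2p\,\E_0\beta+4n\sqrt{p\,\E_0\beta}.
\]
The method fails on $\mathcal A$, so \eqref{overlap} completes the proof.
\end{proof}

\begin{remark}\label{rem:match}
Let $d\to\infty$ with $s,R\le d^{o(1)}$ and $\kappa\ge2$, and draw $\hx$ as above. By Remark \ref{rem:count}, Algorithm \ref{alg} with $\alpha=0$ succeeds with $d^{o(1)}$ evaluations when $C\kappa s\log d\le n\le d$. The same holds for $\alpha=2$ if $\kappa\gtrsim s\ge\log d$. If instead $n\le\frac18\kappa s\log d$, Theorem \ref{thm:lower} with $\theta=1/4$ shows that every first-order method with at most $d^{1/5}$ evaluations fails with probability tending to one. So $\kappa s\log d$ is the exact order in this class. The theorem says nothing about methods that read the coefficient tensors or make $d$ or more evaluations.
\end{remark}

\subsection{Sparse solutions of quadratic equations}
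In \cite[Section 5.1]{XY} the nonzero entries of $\hx$ are standard normal and $\lambda=5$. As $s\to\infty$, we have $a\to1$ in probability and $\kappa=1+R^2/4\asymp s$. Also $\E[s(t)/s;\,a\le2]\le2t$, so $\chi$ is bounded in probability.

For $s\ge\log d$, condition \eqref{ass:greedy} is then absorbed by \eqref{ass:n}. The relaxed greedy method started at $z_0=0$ thus converges linearly to the solution of \eqref{problem} with order $s^2\log d$ equations. The usual choice $\sigma=1$ is permitted once $d\gtrsim s^2\log^2d$. A standard normal $z_0$, as used in that experiment, is covered by taking $\lambda$ of order $\sqrt{\log d}$, at the cost of one more factor $\log d$ in both conditions.

\section{Conclusions}\label{sec:end}
The relaxed nonlinear Bregman-Kaczmarz method has been shown to solve the nonconvex problem \eqref{problem} for Gaussian polynomial systems, from the origin and at a linear rate, with no restriction on the strength of the nonlinearity. In the regime of Remark \ref{rem:match}, the number of equations it uses is of optimal order among first-order methods. Two questions remain open. One is convergence with exact Bregman projections, for which only the lower bound is proved here. The other is whether the additional condition \eqref{ass:greedy} for greedy sampling can be removed when $\kappa$ is much smaller than $s$.

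\end{document}
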